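# ON THE IDENTIFIABLE PART OF THE DYNAMICS OF A HIGH-DIMENSIONAL GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary complex Gaussian time series of dimension $M$ and unknown covariance is observed over $N$ samples, with $M/N\to c\in(0,1)$. Its normalized spectral density is assumed to approach, at a polynomial rate, a smooth and positive definite Hilbert–Schmidt perturbation of the identity. This covers state-space signals in white noise as well as infinitely many dynamic factors. It is shown that, outside a discrete set of values of $c$, one estimator recovers all the irreducible components of the dynamics whose strength exceeds $c/(1-c)$. It also recovers their total state dimension, however small their individual past–future canonical correlations are. Conversely, under a trace class condition, the other components cannot be consistently detected by an invariant procedure. When they have finite total rank, no procedure detects them uniformly in the unknown mixing matrix.

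***Index Terms*—** High-dimensional time series, system identification, canonical correlation analysis, free probability, contiguity

## 1. INTRODUCTION

The state dimension $P$ of a stationary time series is the rank of the Hankel operator of its autocovariances. It is also the number of non zero canonical correlation coefficients between the past and the future. Subspace identification therefore estimates these coefficients from $L$ past and $L$ future lags, and keeps the significant ones [13].

Tieplova, Loubaton and Pastur [20] showed that when $ML/N$ does not vanish, the estimated coefficients of a white noise fill an interval, and reach 1 when $ML/N\ge 1/2$. They asked when a signal can be seen despite this noise. Tieplova and Loubaton [19] then gave conditions under which exactly $P$ coefficients leave the noise spectrum. With $L\geq P$, these conditions hold if $ML/N<1/2$ and if the signal power and all its non zero canonical correlations are large enough.

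These results describe one statistic. The question behind them is which features of the dynamics can be learned at all, and this is the question we answer. The dynamics splits uniquely into mutually independent irreducible components. A component with normalized autocovariances $\Gamma_k$ has strength $\theta=\|\sum_{k\ne0}\Gamma_k\otimes\bar\Gamma_k\|$. Under the assumptions of Section 2, the components with $\theta>c/(1-c)$ can be identified entirely, and those with $\theta<c/(1-c)$ cannot be consistently detected. The transition thus concerns whole components rather than individual canonical correlations, and it involves no number of lags. The number of dynamic factors may be infinite.

Several other works are close to ours. Outlier thresholds are known for lag-one autocovariances [12] and for canonical correlations of independent samples [3]. For classical rank-one spiked models, [8] proves contiguity below the outlier threshold.

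In the frequency domain, our model resembles an index model with the frequency as response. Optimal spectral weights for one index were found in [15], and Haar designs were treated in [6]. For finitely many indices, an analogue of the operator defining $\theta$ gives the message passing threshold of [21], and spectral methods are analysed in [5, 9, 10]. Our matrix-weighted statistics borrow from this literature, which studies the weak recovery of directions using weights built from the link function. Here the analogue of the link function is the unknown to be identified, it may be infinite-dimensional, and the lower bound places no limit on computation.

## 2. THE MAIN RESULTS

The operator, Hilbert–Schmidt and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The sign $\int$ is the average over $\omega\in[0,2\pi]$. We put
$$c_N=\frac MN\to c\in(0,1),\qquad \kappa_N=\frac{c_N}{1-c_N}\to\kappa,\qquad \ell=\log N .$$

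**The model.** A *system* is a function $h(\omega)=\sum_{k\neq0}\Gamma_ke^{-ik\omega}$, where the $\Gamma_k=\Gamma_{-k}^*$ act on a separable Hilbert space, such that
$$I+h(\omega)\ge0,\qquad J(h)=\sum_k k^2\|\Gamma_k\|_2^2<\infty .$$
Then $\|h\|_\infty=\sup_\omega\|h(\omega)\|\le\sum_k\|\Gamma_k\|_2\le2J(h)^{1/2}$. The system is *regular* if $I+h$ is uniformly positive definite. Its state dimension $P(h)\le\infty$ is the rank of $(\Gamma_{i+j-1})_{i,j\ge1}$.

Directions on which $h$ vanishes are called *white*, and the *rank* of $h$ is their codimension. We identify systems that differ by a unitary change of basis or by white directions. We let $\mathrm{dist}(h,h')$ be the infimum of $J(h-h')^{1/2}$ over representatives on a common space.

We observe $Y=(y_1,\dots,y_N)$, where $y_n=As_n$ and $A$ is an arbitrary unknown invertible $M\times M$ matrix. The series $(s_n)$ is stationary, centred and circular Gaussian, with $\mathbb Es_ns_n^*=I$ and spectral density $I+h_N$. Extending $h_N$ by zero, we assume that
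$$\|h_N-h\|_\infty=O(N^{-a})\quad\text{for some regular system } h\text{ and some }a>0. \tag{1}$$
A signal confined to an $r$-dimensional subspace, added to an independent white noise with any positive definite covariance, gives an $h_N$ of rank at most $r$.

Let $\mathcal V\subset\mathbb C^N$ be the row space of $Y$, which does not depend on $A$. A procedure is *invariant* if it depends only on $\mathcal V$. This is the case of sample canonical correlations.

**The components.** For two systems $g,h$, define on Hilbert–Schmidt operators
$$K_{g,h}(Z)=\int g(\omega)Zh(\omega),\qquad \theta(h)=\|K_{h,h}\| .$$
The operator $K_{g,h}$ is compact and self-adjoint, and $\|K_{g,h}\|\le\|g\|_\infty\|h\|_\infty$. For $x>0$, let $n_h(g,x)$ be the number of its eigenvalues larger than $x$.

A non zero system is *irreducible* if its values have no common non trivial closed invariant subspace. As the $\Gamma_k$ are compact, $h$ is an orthogonal sum of white directions and irreducible components $h_j$, unique up to order and unitary equivalence [1, §1.4]. We set
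$$h_+=\bigoplus_{\theta(h_j)>\kappa}h_j,\qquad h_-=\bigoplus_{\theta(h_j)\le\kappa}h_j .$$
Since $\sum_j\theta(h_j)\le J(h)$, the first sum is finite. We call $h$ *non critical* if no $\theta(h_j)$ equals $\kappa$.

**The estimator.** For a system $g$ of size $p\times p$, let $T_g$ be the block Toeplitz covariance operator on $\mathbb C^{p\times N}$ with symbol $I+g$. Let $\mathcal V^p$ be the space of $p\times N$ matrices whose rows lie in $\mathcal V$. We denote by $\hat n(g)$ the number of negative eigenvalues of the Hermitian form
$$q_g(X)=\langle X,T_g^{-1}X\rangle-(1-c_N)\|X\|_2^2,\qquad X\in\mathcal V^p. \tag{2}$$
For $2\le m\le\ell$, we call $g$ *$m$-admissible* if
$$p\le\ell,\qquad J(g)\le m,\qquad I+g\ge I/m,\qquad\theta(g)\le\kappa_N-1/m .$$

A *probe* is a system of finite size that is a trigonometric polynomial with entries of its coefficients in $\mathbb Q+i\mathbb Q$. Fix an enumeration of the probes, and let $\mathcal G_N$ consist of the $\ell$-admissible ones among the first $N$. A system $h'$ *fits* the data if
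$$n_{h'}(g,\kappa_N+1/\ell)\le\hat n(g)\le n_{h'}(g,\kappa_N-1/\ell)\quad\text{for all }g\in\mathcal G_N. \tag{3}$$
Let $\hat J$ be the infimum of $J$ over the fits. Let $\hat h$ be a fit with $J(\hat h)\le\hat J+1/N$, chosen as a function of the counts. Let $\hat P$ be the least state dimension of a fit with $J\le\hat J+1$. Both are set to zero if nothing fits.

**Theorem 1** *Assume (1), with $h$ non critical. Then, almost surely and whatever the matrices $A$,*
$$\mathrm{dist}(\hat h,h_+)\to0\qquad\text{and}\qquad\hat P\to P(h_+).$$

For the converse we specify $h_N$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the non zero eigenvalues of $\sum_k\Gamma_k^*\Gamma_k$. Choose orthonormal eigenvectors, each inside one component, and append white directions if they are finite in number. Let $h^{(p)}$ be the compression of $h$ to the first $p$ vectors. For $h$ of finite rank, $h^{(p)}=h$ when $p$ is large.

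In general $\|\Gamma_k-\Gamma_k^{(p)}\|\le2\lambda_{p+1}^{1/2}\le2(J(h)/p)^{1/2}$. Using this for $|k|\le p^{1/3}$, and the Cauchy–Schwarz inequality for the other lags, we get
$$\|h-h^{(p)}\|_\infty\le CJ(h)^{1/2}p^{-1/6}. \tag{4}$$
For regular $h$, the choice $h_N=h^{(M)}$ therefore satisfies (1). We write $\mathbb P_{h,A}$ for the resulting law of $Y$.

**Theorem 2** *Let $h$ be regular and non critical, with $\sum_k\|\Gamma_k\|_1<\infty$. Let $\mathcal E_N$ be events such that $\sup_A\mathbb P_{h_+,A}(\mathcal E_N)\to0$.*

*(i) If the $\mathcal E_N$ depend only on $\mathcal V$, then $\sup_A\mathbb P_{h,A}(\mathcal E_N)\to0$.*

*(ii) If $h_-$ has finite rank, then $\inf_A\mathbb P_{h,A}(\mathcal E_N)\to0$, with no invariance assumption.*

Suppose that an estimator of a parameter $\vartheta$ is consistent, uniformly in $A$, both at $h$ and at $h_+$. If it is invariant, or if $h_-$ has finite rank, Theorem 2 forces $\vartheta(h)=\vartheta(h_+)$. In this sense, $h_+$ is exactly the identifiable part of $h$.

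## 3. PROOFS

### 3.1. Background.

Let $\mathcal L=L_0+\sum_i\xi_iL_i$, where the $L_i$ are Hermitian $d\times d$ matrices and the $\xi_i$ are independent real standard Gaussian variables. Its free model is $\mathcal L_{\rm free}=L_0\otimes1+\sum_iL_i\otimes(l_i+l_i^*)$. Here the $l_i$ are the creation operators of the full Fock space, so that $l_i^*l_j=\delta_{ij}$ and $l_i^*$ annihilates the vacuum. We denote the matrix-valued vacuum expectation by $\phi$.

Put $\sigma^2=\|\sum_{i\ge1}L_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal L$. We use two results of [2, Theorems 2.1 and 2.8]. With probability at least $1-e^{-t^2}$,
$$\mathrm{sp}(\mathcal L)\subset\mathrm{sp}(\mathcal L_{\rm free})+C\{(v\sigma)^{1/2}(\log d)^{3/4}+vt\}[-1,1], \tag{5}$$
and for $\eta>0$,
$$\|\mathbb E(\mathcal L-i\eta)^{-1}-\phi((\mathcal L_{\rm free}-i\eta)^{-1})\|\le v^2\sigma^2\eta^{-5}. \tag{6}$$

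We also use two functional inequalities. If $W(x)-\delta\|x\|^2$ is convex, the probability measure proportional to $e^{-W}$ satisfies the Poincaré inequality $\mathrm{Var}\,u\le(2\delta)^{-1}\mathbb E\|\nabla u\|^2$ [4]. The Haar measure on $U(N)$, with the Hilbert–Schmidt metric, satisfies [14]
$$\mathbb E(u^2\log u^2)-\mathbb Eu^2\log\mathbb Eu^2\le\frac CN\,\mathbb E\|\nabla u\|_2^2 . \tag{7}$$

Finally, $\mu_N\lhd\nu_N$ denotes contiguity: $\nu_N(\mathcal E_N)\to0$ implies $\mu_N(\mathcal E_N)\to0$. This is equivalent to the tightness of $d\mu_N/d\nu_N$ under $\mu_N$. It holds if the Kullback divergence of $\mu_N$ from $\nu_N$ is bounded.

### 3.2. The counts determine $h_+$.

The next inequality is Haagerup's Cauchy–Schwarz inequality (see [18]). Its equality case is analogous to the uniqueness theorem for matrix product states [17].

**Lemma 1** *We have $\|K_{g,h}\|\le\sqrt{\theta(g)\theta(h)}$, and $\theta(h)$ is the largest eigenvalue of $K_{h,h}$. If $g,h$ are irreducible, $\theta(g)=\theta(h)=\theta>0$, and $\theta$ is an eigenvalue of $K_{g,h}$, then $g$ and $h$ are unitarily equivalent.*

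*Proof.* Let $Z=UQ$ be a polar decomposition, and put $Q'=UQU^*$. Then $Z=Q'^{1/2}UQ^{1/2}$, so that
$$\langle Z,K_{g,h}Z\rangle=\int\langle U^*Q'^{1/2}gQ'^{1/2}U,\;Q^{1/2}hQ^{1/2}\rangle .$$
The modulus of this quantity is at most $\langle Q',K_{g,g}Q'\rangle^{1/2}\langle Q,K_{h,h}Q\rangle^{1/2}$. As $\|Q\|_2=\|Q'\|_2=\|Z\|_2$, the first two claims follow.

If $K_{g,h}Z=\theta Z\ne0$, all the inequalities are equalities. Hence $K_{h,h}Q=\theta Q$, $K_{g,g}Q'=\theta Q'$ and $Q^{1/2}(U^*gU-h)Q^{1/2}=0$. If $Qx=0$, then $\int\|Q^{1/2}hx\|^2=\theta\langle x,Qx\rangle=0$. The kernel of $Q$ is thus invariant under $h$, and is trivial by irreducibility. The same holds for $Q'$. Therefore $U$ is unitary and $U^*gU=h$. ∎

In particular, the strength of an orthogonal sum is the largest strength of its terms. Thus $\theta(h_-)<\kappa$ if $h$ is non critical.

**Lemma 2** *Let $h,h'$ be systems with $h_+\ne h'_+$. After possibly exchanging $h$ and $h'$, there are $\eta\in(0,\kappa)$ and a regular probe $g$ such that $\theta(g)<\kappa$ and $n_h(g,\kappa+\eta)>n_{h'}(g,\kappa-\eta)$.*

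*Proof.* Write $h=b\oplus u$ and $h'=b\oplus u'$, where $b$ collects the common components of $h_+$ and $h'_+$ with multiplicity. Among the components of $u$ and $u'$, let $w$ have the largest strength $\theta_0$. Then $\theta_0>\kappa$, and we may assume that $w$ belongs to $u$.

No component of $u'$ is equivalent to $w$. By Lemma 1 and compactness, $K_{w,u'}\le\mu$ for some $\mu\in(0,\theta_0)$. Choose $t$ such that
$$\kappa/\theta_0<t<\min\{\sqrt{\kappa/\theta_0},\ \kappa/\mu\}$$
and such that $\kappa/t$ is an eigenvalue of neither $K_{w,h}$ nor $K_{w,h'}$. Then $g=tw$ satisfies $I+g\ge(1-t)I>0$ and $\theta(g)<\kappa$. Moreover,
$$n_h(g,\kappa)\ge n_b(g,\kappa)+1,\qquad n_{h'}(g,\kappa)=n_b(g,\kappa).$$
These properties survive small changes of $\kappa$, and of $g$ in the norm $\|\cdot\|_\infty$. By (4), the probes approximate $g$ in this norm. ∎

### 3.3. The form $q_g$ on a random subspace.

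An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-D})$ for every $D$, uniformly in the parameters. We denote by $C_m$ quantities of the form $Cm^C$. They do not depend on the size $p$ of $g$.

**Lemma 3** *Let $g$ be $m$-admissible and $r\le N^{1/10}$. Let $\mathcal V'$ be a uniformly distributed subspace of dimension $M-r$. Put $\gamma=1-(M-r)/N$ and $H=T_g^{-1}-\gamma$. Then, w.h.p., the compression of $H$ to $\mathcal V'^p$ is at least $1/C_m$. Let $R$ be its inverse, extended by zero. For each deterministic $F$ with $\|F\|\le1$, w.h.p.,*
$$N^{-1}|\mathrm{Tr}\,F(R-T_g)|\le N^{-1/7}. \tag{8}$$

*Proof.* Write $T=T_g$ and $\mathcal V'=\{x:xG=0\}$, where $G$ is $N\times\gamma N$ with independent $\mathcal N_c(0,1/N)$ entries. Define $\mathbf G^*X=XG$ for $X\in\mathbb C^{p\times N}$, and put
$$\mathcal L=\begin{pmatrix}H&\mathbf G\\\mathbf G^*&0\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}T&0\\0&-I\end{pmatrix}.$$
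If $\mathcal L$ is invertible, so is the compression of $H$, and $R$ is the upper left block of $\mathcal L^{-1}$. The parameters of Section 3.1 satisfy $\sigma\le1$ and $v^2\le2p/N$.

Let $\tau(B)$ be $N^{-1}$ times the sum of the $p\times p$ diagonal blocks of $B$. The map $\mathcal S(B)=\sum_{i\ge1}L_iBL_i$ sends $\mathrm{diag}(B_1,B_2)$ to $\mathrm{diag}(\tau(B_2)\otimes I,\tau(B_1)\otimes I)$. Since $\tau(T)=I$, we have $L_0=\mathcal M^{-1}+\mathcal S(\mathcal M)$. With $E=\sum_iL_i\otimes l_i$, this gives a factorization of the type used by Lehner [11]:
$$\mathcal L_{\rm free}=(1+\mathcal ME)^*\mathcal M^{-1}(1+\mathcal ME). \tag{9}$$

We have $\|(\mathcal ME)^j\|^2=\|\Phi^j(I)\|$, where $\Phi(B)=\mathcal S(\mathcal MB\mathcal M)$. On operators $\mathrm{diag}(Z_1\otimes I,Z_2\otimes I)$, the map $\Phi^2$ acts on each $Z_i$ by $Z\mapsto\gamma\,\tau(T(Z\otimes I)T)$. If $G_k$ are the coefficients of $g$ and $Z\ge0$, then
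$$\tau(T(Z\otimes I)T)=Z+\sum_{0<|k|<N}\Big(1-\frac{|k|}N\Big)G_kZG_k^*\le(1+K_{g,g})(Z).$$
Since $\|K_{g,g}(I)\|_2\le J(g)\le m$ and $(1+K)^j=1+\sum_{i<j}(1+K)^iK$, we obtain
$$\|\Phi^{2j}(I)\|\le(1+jm)\,[\gamma(1+\theta(g))]^j .$$
For large $N$, admissibility gives $\gamma(1+\theta(g))\le1-(1-c)/(2m)$. Also $\|\Phi(I)\|\le1+m$. The Neumann series of $1+\mathcal ME$ thus converges, and (9) yields $\|\mathcal L_{\rm free}^{-1}\|\le C_m$. As $E^*$ annihilates the vacuum, (9) also yields $\phi(\mathcal L_{\rm free}^{-1})=\mathcal M$.

By (5) with $t=N^{1/4}$, w.h.p. $\|\mathcal L^{-1}\|\le C_m$. The compression of $H$ then has no eigenvalue of modulus less than $1/C_m$. Apply this to the admissible systems $sg$, for $s=0,1/N,\dots,1$. The eigenvalues are $C_m$-Lipschitz in $s$, and are positive at $s=0$. They cannot cross zero, which proves the first claim.

For (8), take $\eta=N^{-1/6}$. Shifting $\mathcal L$ and $\mathcal L_{\rm free}$ by $i\eta$ changes their inverses by at most $C_m\eta$. The right side of (6) is at most $2pN^{-1/6}$. The function $N^{-1}\mathrm{Tr}\,(F\oplus0)(\mathcal L-i\eta)^{-1}$ is $CpN^{-2/3}$-Lipschitz in $(\xi_i)$. By Gaussian concentration, the left side of (8) is therefore at most $\ell^CN^{-1/6}$ w.h.p. ∎

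We now turn to the observed subspace $\mathcal V$. In the next lemma, constants may depend on the fixed number $m_0$.

**Lemma 4** *Let $g$ be $m$-admissible. Let $h^\circ$ be the compression of $h_N$ to a deterministic subspace of dimension $r\le N^{1/10}$. Assume that $I/m_0\le I+h_N\le m_0I$ and that $\varepsilon=\|h_N-h^\circ\|_\infty$ is smaller than a suitable constant. Then, w.h.p., $\mathcal V^p$ has linear coordinates $(Z,X')$, with $Z\in\mathbb C^{p\times r}$, such that, with $\rho^2=N\|Z\|_2^2+\|X'\|_2^2$, we have $\|X\|_2^2\le C_m\rho^2$ and*
$$\big|q_g(X)-N(1-c_N)^2\langle Z,(\kappa_N-K_{g,h^\circ})Z\rangle-q'(X')\big|\le C_m(\varepsilon+N^{-1/30})\rho^2 . \tag{10}$$
*Here $q'$ is a Hermitian form satisfying $q'(X')\ge\|X'\|_2^2/C_m$.*

*Proof.* Couple the samples for $h_N$ and $h^\circ$ by applying the square roots of their covariance operators to one white Gaussian matrix. Their difference has covariance at most $C\varepsilon^2$, hence norm at most $C\varepsilon\sqrt N$ w.h.p.

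The singular values of each sample $S$ lie in $[\sqrt N/C,C\sqrt N]$ w.h.p. This follows from the usual net argument, using $c<1$ and $\mathbb P(\|x^*S\|\le t\sqrt N)\le(Ct)^{2N}$ for unit vectors $x$. The two row spaces are thus related by a unitary matrix within $C\varepsilon$ of the identity. This accounts for the term $\varepsilon$ in (10), and we may assume $h_N=h^\circ$.

Now $\mathcal V$ is the direct sum of the row space of an $r\times N$ matrix $S$ with covariance $T_{h^\circ}$ and of an independent uniform subspace $\mathcal V'$. With the notation of Lemma 3, each $X\in\mathcal V^p$ can be written uniquely as $X=(1-RH)(ZS)+X'$ with $X'\in\mathcal V'^p$. Then $\|X\|_2^2\le C_m\rho^2$ and
$$\langle X,HX\rangle=\langle ZS,(H-HRH)ZS\rangle+\langle X',HX'\rangle .$$
We take the last term as $q'(X')$.

Let $Z,Z'$ be matrix units. Given $\mathcal V'$, the concentration of Gaussian quadratic forms shows that $N^{-1}\langle ZS,(H-HRH)Z'S\rangle$ is w.h.p. within $N^{-1/4}$ of
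$$N^{-1}\mathrm{Tr}\,(H-HRH)(Z'\otimes I)T_{h^\circ}(Z^*\otimes I).$$
By (8), we can replace $R$ by $T_g$ with an error $C_mN^{-1/7}$. Since $H-HT_gH=\gamma-\gamma^2T_g$, the result is
$$\gamma(1-\gamma)\langle Z,Z'\rangle-\gamma^2\langle Z,K_{g,h^\circ}Z'\rangle+O\Big(\sum_k\min(1,|k|/N)\|G_k\|\Big).$$
The last term is $O(\sqrt{m/N})$. The matrix of these errors has size $pr$, and hence norm at most $C_mN^{-1/30}$. Finally, $\gamma=1-c_N+r/N$, which gives (10). ∎

### 3.4. Proof of Theorem 1.

We first show that, almost surely, $h$ fits for all large $N$. Take $r=\lfloor N^{1/10}\rfloor$. Choose an $r$-dimensional subspace of $\mathbb C^M$ containing the projection of the support of $h^{(r)}$, and let $h^\circ$ be the compression of $h_N$ to it. By (1) and (4), both $\|h_N-h^\circ\|_\infty$ and $\|h-h^\circ\|_\infty$ are $O(N^{-b})$ for some $b>0$.

Apply Lemma 4 with $m=\ell$ to each $g\in\mathcal G_N$. The error coefficient in (10) and the norm $\|K_{g,h}-K_{g,h^\circ}\|$ are smaller than every negative power of $\ell$. Sylvester's law of inertia then gives (3) with $h'=h$. A union bound and the Borel–Cantelli lemma prove the claim.

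For $g\in\mathcal G_N$ and large $N$, Lemma 1 gives $\|K_{g,h_-}\|\le\sqrt{\kappa_N\theta(h_-)}<\kappa_N-1/\ell$. Hence $h_+$ also fits, and $\hat J\le J(h_+)$.

Consider a sequence of fits $h'_N$ with bounded $J$, each written in the basis used in (4). By (4) and the uniform decay of the coefficients in $k$, a subsequence converges in $\|\cdot\|_\infty$ to a system $h'$. It also converges weakly for the Hilbert norm $J^{1/2}$.

Each regular probe $g$ with $\theta(g)<\kappa$ eventually belongs to $\mathcal G_N$. As $h$ and $h'_N$ both fit, we get, for every $\eta\in(0,\kappa)$,
$$n_h(g,\kappa+\eta)\le n_{h'}(g,\kappa-\eta),\qquad n_{h'}(g,\kappa+\eta)\le n_h(g,\kappa-\eta).$$
Lemma 2 implies $h'_+=h_+$. Both $J$ and $P$ are lower semicontinuous and additive over components. Therefore, along the subsequence,
$$\liminf J(h'_N)\ge J(h')=J(h_+)+J(h'_-),\qquad\liminf P(h'_N)\ge P(h_+). \tag{11}$$

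Take $h'_N=\hat h$. Since $J(\hat h)\le J(h_+)+1/N$, (11) forces $h'_-=0$ and $J(\hat h)\to J(h')$. Weak convergence is then strong convergence. The argument applies to every subsequence, so that $\mathrm{dist}(\hat h,h_+)\to0$ and $\hat J\to J(h_+)$.

Consequently $h_+$ eventually competes in the definition of $\hat P$, and $\hat P\le P(h_+)$. Applying (11) to fits that attain $\hat P$ completes the proof. ∎

### 3.5. Proof of Theorem 2 (i).

Below the threshold, the form (2) is positive. We show that this makes the posterior distribution of the signal essentially log-concave, even when its rank grows with $N$.

**Proposition 1** *Let $h$ be regular, with $\sum_k\|\Gamma_k\|_1<\infty$ and $\theta(h)<\kappa$. Let $h_N=h^{(r)}$, where $r\to\infty$ and $r=o(N)$. Then the law of $\mathcal V$ is contiguous to the uniform law.*

*Proof.* **Step 1: positivity.** Apply Lemma 4 with $g=h^\circ=h^{(p)}$ for a fixed $p$. Since $\theta(h^{(p)})\le\theta(h)$, we can take $m$ independent of $p$ and $N$. By (4), $\varepsilon=O(p^{-1/6})$.

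For $p$ large, (10) gives $q_g\ge\delta_1\|\cdot\|_2^2$ on $\mathcal V^p$, with $\delta_1>0$ independent of $p$. On $r-p$ additional white rows, the form (2) equals $c_N\|\cdot\|_2^2$. Replacing $h^{(p)}$ by $h^{(r)}$ changes the form by at most $C\varepsilon\|\cdot\|_2^2$. Hence there is $\delta\in(0,c/2)$ such that, with probability tending to one,
$$q_{h^{(r)}}\ge\delta\|\cdot\|_2^2\quad\text{on }\mathcal V^r. \tag{12}$$

**Step 2: the likelihood ratio.** Put $T=T_{h^{(r)}}$ and $D=T^{-1}-I$. The matrix $S$ of the first $r$ rows of $(s_1,\dots,s_N)$ has density $\Lambda(S)=(\det T)^{-1}e^{-\langle S,DS\rangle}$ with respect to white noise.

Let the rows of $\Theta$ be an orthonormal basis of $\mathcal V$. Under white noise and given $\mathcal V$, we have $S=B\Theta$, where $B\in\mathbb C^{r\times M}$ is right unitarily invariant and $BB^*$ is Wishart with $N$ degrees of freedom. With $\psi(x)=x-1-\log x$, the law of $B$ is thus
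$$\nu(dB)\propto\det(BB^*)^{N-M}e^{-\|B\|_2^2}dB\ \propto\ e^{-c_N\|B\|_2^2-(N-M)\mathrm{Tr}\,\psi(BB^*/N)}dB. \tag{13}$$
The likelihood ratio of $\mathcal V$ is $f=\int\Lambda(B\Theta)\,\nu(dB)$. We view it as a function on $U(N)$, taking the first $M$ rows as $\Theta$.

Let $\eta=\delta/8$. Let $\tilde\psi$ equal $\psi$ on $[1-\eta,\infty)$, and follow the tangent at $1-\eta$ to the left of this point. Substituting $\tilde\psi$ for $\psi$, with the same normalizing constant, defines $\tilde\nu$ and $\tilde f$. Since $\tilde\psi(x)+2\eta x$ is convex and non decreasing, the function $B\mapsto\mathrm{Tr}\,\tilde\psi(BB^*/N)+2\eta\|B\|_2^2/N$ is convex.

Suppose that (12) holds with $\delta/2$ in place of $\delta$. For $t\in[0,1]$, let $\pi_t$ be the probability measure proportional to $e^{-t\langle B\Theta,DB\Theta\rangle}\tilde\nu(dB)$. Its potential minus $(\delta/4)\|B\|_2^2$ is convex, so it satisfies a Poincaré inequality with a bounded constant. It is centred, and its covariance $\Sigma_t$ is therefore bounded. For every Hermitian operator $F$,
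$$\mathrm{Var}_{\pi_t}\langle B,FB\rangle\le C\,\mathbb E_{\pi_t}\|FB\|_2^2\le C\|F\|_2^2 . \tag{14}$$

**Step 3: a gradient bound.** We keep the assumption just made. The operator $\Delta=T-I$ is the sum of the tensor products of the $\Gamma_k^{(r)}$ with shift matrices. Moreover, $D=-T^{-1}\Delta=-\Delta+\Delta T^{-1}\Delta$. Let $\bar D$ be the partial trace of $D$ over $\mathbb C^r$. For every $N\times N$ matrix $\Xi$, these formulas give
$$\|D(I\otimes\Xi)\|_2\le C\|\Xi\|_2,\qquad\|\bar D\|\le\sum_k\|\Gamma_k\|_1+C\Big(\sum_k\|\Gamma_k\|_2\Big)^2\le C .$$
In particular, $\|D\|_2\le C\sqrt N$.

The derivative of $\mathrm{Tr}\,F\Sigma_t$ in $t$ is minus the covariance of $\langle B,FB\rangle$ and $\langle B\Theta,DB\Theta\rangle$. Hence (14) gives $\|\Sigma_1-\Sigma_0\|_2\le C\sqrt N$. By unitary invariance on both sides, $\Sigma_0$ is a bounded multiple of the identity.

Move at unit speed in $U(N)$. The derivative $F$ of the form $B\mapsto\langle B\Theta,DB\Theta\rangle$ is the compression to $\mathcal V^r$ of a commutator $[D,I\otimes\Xi]$ with $\|\Xi\|_2=1$. Thus $\|F\|_2\le C$ and $|\mathrm{Tr}\,F|\le2\|\bar D\|_2\le C\sqrt N$.

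The derivative of $\log\tilde f$ is $-\mathrm{Tr}\,F\Sigma_0-\mathrm{Tr}\,F(\Sigma_1-\Sigma_0)$. For a fixed set $\mathcal A$, the derivative of $\pi_1(\mathcal A)$ is minus the covariance of $\mathbf 1_{\mathcal A}$ and $\langle B,FB\rangle$. We conclude that
$$\|\nabla\log\tilde f\|_2\le C\sqrt N,\qquad\|\nabla\pi_1(\mathcal A)\|_2\le C. \tag{15}$$

**Step 4: comparison of $f$ and $\tilde f$.** Put
$$\mathcal A=\{BB^*\ge(1-\eta)NI\},\qquad\mathcal A'=\{BB^*\ge(1-\eta/2)NI\}.$$
Let $\Omega\subset U(N)$ be the set where (12) holds and where the posterior law $\Lambda(B\Theta)\nu(dB)/f$ gives mass at least $1/2$ to $\mathcal A'$. As $r=o(N)$, a net argument gives $\|SS^*/N-I\|\to0$ in probability. Together with Step 1, this shows that $\mathbb E(f\mathbf 1_\Omega)\to1$, where $\mathbb E$ now refers to the Haar measure.

On $\Omega$ we have $f\le2\tilde f$ and $\pi_1(\mathcal A')\ge\pi_1(\mathcal A)/2$, because $\nu=\tilde\nu$ on $\mathcal A$. Apply the Poincaré inequality to a $CN^{-1/2}$-Lipschitz function of the least singular value of $B$, equal to 1 on $\mathcal A'$ and to 0 outside $\mathcal A$. This gives
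$$\pi_1(\mathcal A')\,\pi_1(\mathcal A^c)\le C\pi_1(\mathcal A)/N,$$
so that $\pi_1(\mathcal A^c)\le C/N$ on $\Omega$.

Let $\Omega'$ be the geodesic neighbourhood of $\Omega$ with a small fixed radius. On $\Omega'$, (12) holds with $\delta/2$, and (15) gives $\pi_1(\mathcal A)\ge1/2$. Hence $\tilde f\le2f$ on $\Omega'$.

**Step 5: conclusion.** Let $\chi:U(N)\to[0,1]$ be $C$-Lipschitz, equal to 1 on $\Omega$ and supported in $\Omega'$. Put $u=\chi\tilde f^{1/2}$. By Step 4 and (15), $\mathbb Eu^2\le2$ and $\mathbb E\|\nabla u\|_2^2\le CN$. By (7), $\mathbb E(u^2\log u^2)\le C$. Thus $f\mathbf 1_\Omega\le2u^2$ is uniformly integrable. Its mean tends to one, and contiguity follows. ∎

We now prove Theorem 2 (i). The $\lambda_j^{1/2}$ are the singular values of the column operator $(\Gamma_k)_k$, so that $\sum_j\lambda_j^{1/2}\le\sum_k\|\Gamma_k\|_1$. Consequently $\sum_{j>r}\lambda_j=o(1/r)$. We can therefore choose $r\to\infty$ with $r=o(N)$ and $N\sum_{j>r}\lambda_j\to0$.

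The Kullback divergence between centred Gaussian laws with uniformly positive covariances $T,T'$ is at most $C\|T-T'\|_2^2$. For $h^{(M)}$ and $h^{(r)}$, this is at most $CN\sum_{j>r}\lambda_j$. Up to $o(1)$ in total variation, we may thus replace $h^{(M)}$ by $h^{(r)}=h_+^{(r_1)}\oplus h_-^{(r_2)}$. For the same reason, we may replace $h_+^{(M)}$ by $h_+^{(r_1)}$.

In both models, the unmixed data then consist of $r_1$ rows with the same law and of an independent block of $M-r_1\sim cN$ rows. This block follows $h_-^{(r_2)}$ in one model and is white in the other. Proposition 1 applies to its row space, after adding white directions if $h_-$ has finite rank. Contiguity is preserved when the independent rows are added. ∎

### 3.6. Proof of Theorem 2 (ii).

The linear group is not amenable, so the Hunt–Stein theorem does not reduce the problem to invariant procedures. As in [7], we use the triangular group and look for a suitable prior. By the reduction above, it is enough to prove the next lemma and to average over block diagonal mixing matrices.

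**Lemma 5** *Let $h_N=h$ be regular, of fixed rank $r$, with $\theta(h)<\kappa$. There is a distribution on $A$ under which the law of $Y$ is contiguous to its law for $h=0$.*

*Proof.* Write an $M\times N$ white matrix as $\mathbf T\Theta$, where $\mathbf T=(t_{ij})$ is lower triangular with positive diagonal and $\Theta$ has orthonormal rows. Then $\Theta$ is uniform and independent of $\mathbf T$. The entries of $\mathbf T$ are independent, with $t_{ii}^2\sim\mathrm{Gamma}(N-i+1)$ and $t_{ij}\sim\mathcal N_c(0,1)$ for $j<i$.

**Step 1: the prior.** We construct an independent $r\times M$ matrix $\mathbf a$, with $\mathbf a\mathbf a^*=I$, such that the law $\nu'$ of $\mathbf a\mathbf T$ satisfies $\nu'\lhd\nu$, where $\nu$ is given by (13).

Let $\tilde{\mathbf a}$ have independent columns $\tilde a_i\sim\mathcal N_c(0,v_iI)$, and put $\tau_i=\sum_{j>i}\tilde a_j\tilde a_j^*$, where
$$v_i=\frac{N(N-M)}{M(N-i)(N-i+1)},\qquad\text{so that}\qquad\mathbb E\tau_i=\frac{N(M-i)}{M(N-i)}\,I .$$
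Condition on the diagonal of $\mathbf T$ and on the columns $j>i$ of $\tilde{\mathbf a}$ and of $\tilde{\mathbf a}\mathbf T$. Column $i$ of $\tilde{\mathbf a}\mathbf T$ is then centred Gaussian with covariance $C_i=t_{ii}^2v_iI+\tau_i$.

We have $\mathbb EC_i=I/c_N$. In $L^4$, the fluctuation of $C_i$ is $O(N^{-1/2})$ and $C_i^{-1}$ is bounded. Since $\psi(x)\le(x-1)^2/x$, it follows that $\mathbb E\,\mathrm{Tr}\,\psi(c_NC_i)=O(1/N)$. By the chain rule and convexity, the law of $\tilde{\mathbf a}\mathbf T$ has bounded Kullback divergence from the law $\nu_0$ of a matrix with independent $\mathcal N_c(0,1/c_N)$ entries.

By (13), $d\nu_0/d\nu\le e^{(N-M)\mathrm{Tr}\,\psi(BB^*/N)}$, which is tight under $\nu_0$. Hence $\nu_0\lhd\nu$.

It remains to normalize $\tilde{\mathbf a}$. For $k=\lfloor M/2\rfloor$, we have $\tau_k\to I/(2-c)$ in probability. Define $\mathbf a$ by multiplying the first $k$ columns of $\tilde{\mathbf a}$ by
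$$(I-\tau_k)^{1/2}(\tau_0-\tau_k)^{-1/2}=I+O_P(N^{-1/2}).$$
On the vanishing event where $\tau_k<I$ fails, take any matrix with orthonormal rows. Then $\mathbf a\mathbf a^*=I$.

Given $\tilde{\mathbf a}$ and the diagonal of $\mathbf T$, both $\mathbf a\mathbf T$ and $\tilde{\mathbf a}\mathbf T$ have independent Gaussian columns. Their laws agree for $i>k$. For $i\le k$, the covariances are at least $\tau_k$ and differ uniformly by $O_P(N^{-1/2})$, and the squared differences of the means sum to $O_P(1)$. The conditional Kullback divergence is thus $O_P(1)$. Combining the three contiguity relations gives $\nu'\lhd\nu$.

**Step 2: the orthonormal factor.** Complete $\mathbf a$ into a unitary matrix $U$ whose first rows are $\mathbf a$, and mix the data by $U^*$. Under $h=0$, the factor $\Theta$ remains uniform. Under $h$, its law is the $\Theta$-marginal of $\mu'=\Lambda(B\Theta)\,d\Theta\,\nu'(dB)$. Put $\mu=\Lambda(B\Theta)\,d\Theta\,\nu(dB)$. By Proposition 1, the $\Theta$-marginal of $\mu$ is contiguous to the uniform law. We claim that $\mu'\lhd\mu$.

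The variable $\sqrt N(SS^*/N-I)$ is tight under $h$. Its density is uniformly bounded for large $N$, because its characteristic function at $Z$ has modulus at most $(1+\|Z\|^2/(CN))^{-N/2}$. Under white noise, its density converges locally uniformly to a positive Gaussian density, by Stirling's formula. The law of $SS^*$ under $h$ is therefore contiguous to the Wishart law.

The $B$-marginal of $\mu'$ is $\nu'$ multiplied by the likelihood ratio of these two laws, evaluated at $BB^*$. As $BB^*$ is Wishart under $\nu'$, this marginal is contiguous to $\nu'$. The ratio $d\mu'/d\mu=d\nu'/d\nu$ is tight under $\nu'$ by Step 1, and hence under $\mu'$. This proves the claim.

**Step 3: the triangular factor.** For each $N$, choose a compact subset of the triangular group that contains $\mathbf T$ with probability at least $1-1/N$ under both hypotheses. This group is solvable, hence amenable. By Reiter's property [16], there is a random triangular matrix $\mathbf F$ such that the laws of $\mathbf F\mathbf T_0$ and $\mathbf F$ are within $1/N$ in total variation for every $\mathbf T_0$ in the compact set.

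Take $A=\mathbf FU^*$, with $\mathbf F$ independent. Under each hypothesis, the law of $Y$ is within $2/N$ of that of $\mathbf F\Theta$. Step 2 concludes the proof. ∎

## 4. APPLICATION TO ORDER ESTIMATION AND UNCORRELATEDNESS TESTING

Convergence for $\mathrm{dist}$ implies uniform convergence of the spectral densities, and hence norm convergence of their Toeplitz and Hankel operators. Theorem 1 thus gives consistent estimates of all the canonical correlations of $h_+$. If $P(h_+)<\infty$, a realization of order $\hat P$ also gives consistent estimates of its poles.

**A seasonal signal.** Let one hidden coordinate be the autoregressive sequence $x_n=\alpha x_{n-P}+e_n$, with $0<\alpha<1$, and let the others be white. Then $\theta=2\alpha^2/(1-\alpha^2)$, so the boundary for identification is
$$c=\frac{2\alpha^2}{1+\alpha^2},$$
whatever the fixed order $P$. For $\alpha=0.8$ and $P=12$, the order and the poles are consistently estimated from $N\sim1.3M$ samples. Counting canonical correlations requires $L\ge12$ here. By [20], the largest ones then tend to 1 under white noise unless $N>24M$.

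**A weak factor coupled to a strong one.** Take $\Gamma_k=0$ for $|k|\ge2$ and
$$\Gamma_1=\begin{pmatrix}\alpha&\epsilon\\0&\beta\end{pmatrix},\qquad0<\beta<\alpha<\tfrac12,\qquad2\beta^2<\kappa<2\alpha^2 .$$
For $\epsilon=0$, the second factor cannot be consistently detected, and $\hat P\to1$. For every small fixed $\epsilon\ne0$, the matrix $\Gamma_1$ is not normal, so the system is irreducible. Its strength is at least $2\alpha^2$. The whole system is then identified and $\hat P\to2$, however small $\beta$ and $\epsilon$ are.

**Testing.** Reject uncorrelatedness if $\hat n(g)>0$ for some $g\in\mathcal G_N$. This requires at most $N$ Hermitian eigenvalue problems of size at most $M\log N$, and no knowledge of the alternative.

The first part of Section 3.4 shows that, under white noise, the test almost surely accepts for large $N$. Together with Lemma 2 for $h'=0$, it shows that the test eventually rejects under (1) whenever $\theta(h)>\kappa$. If $\theta(h)<\kappa$, then $h_+=0$, and in the setting of Theorem 2 no invariant test is consistent. If $h$ also has finite rank, no test is consistent uniformly in $A$.

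## 5. CONCLUDING REMARKS

Several questions remain open. We have not treated components of strength exactly $\kappa$, nor non Gaussian observations. When $h_-$ has infinite rank, the converse is proved only for invariant procedures. Theorem 1 gives no rate, and none can be uniform near the discontinuities of $h\mapsto h_+$ exhibited in Section 4. Finally, the counts $\hat n(g)$ are computable in polynomial time, but we do not know an efficient algorithm for the minimization that defines $\hat h$.
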